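# Learning from Concentrated Samples: Optimal Rates and the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from dependent examples when the only assumption is concentration of measure: every statistic that is 1-Lipschitz in the normalized Hamming distance has standard deviation at most $\sigma$. Independent samples satisfy this with $\sigma=O(1/\sqrt n)$, and so do many models of dependent data. We determine the optimal excess error in this setting. For classes of Littlestone dimension $d$ it is $\widetilde\Theta(\min\{1,d\sigma\})$. The upper bound is a uniform convergence theorem, so empirical risk minimization attains it. It requires no assumption on conditional distributions and no bound on the size of the domain.

We also show that the VC dimension cannot take the place of the Littlestone dimension. There is a class of VC dimension at most four on which every learner, at every sample size, can be forced to have error at least $0.49$. This holds even when the examples are noiseless, exchangeable, and satisfy McDiarmid's inequality with an absolute constant.

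## 1 Introduction

Suppose a health authority trains a classifier on the records of the residents of one town. Residents infect their neighbors and imitate their friends, so the records are dependent in ways that nobody can fully model. Still, the authority may have good reason to believe that aggregate statistics are reliable: a quantity on which each resident has little effect would come out nearly the same if the study were repeated. Is that enough to trust the classifier?

Concentration of this kind is known for many dependent distributions. It controls the empirical loss of each fixed hypothesis, and it shows that the largest gap between empirical and population loss is close to its mean. It does not say that this mean is small. For independent examples the mean is bounded by symmetrization, which swaps examples between two copies of the sample. Such swaps change the distribution of a dependent sample, and so the argument breaks down.

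### 1.1 Main Results

We first describe the model and state the results. Formal definitions appear in Section 4.

Call a function of $n$ examples *Lipschitz* if replacing one example changes it by at most $1/n$. A random sample is *$\sigma$-concentrated* if every Lipschitz function of it has standard deviation at most $\sigma$.

> **Learning from a Concentrated Sample**
>
> 1. Nature chooses a $\sigma$-concentrated joint distribution $\mu$ of $n$ labeled examples. The population $\mathcal D$ is the average of its $n$ marginals.
> 2. The learner receives one sample $Z\sim\mu$ and outputs a classifier.
> 3. The classifier is tested on an independent example from $\mathcal D$. Its excess error is measured against the best member of a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$.

Dagan, Daskalakis, Dikkala and Jayanti (2019) studied this protocol under Dobrushin's condition. They proved that VC classes are learnable, and a recent preprint (arXiv:2612.24970) establishes uniform convergence and optimal agnostic learning under the same condition.

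Dagan et al. also isolated two sufficient conditions and proposed them as a route to other kinds of dependence. The first is concentration, which they require after conditioning on any subset of the examples. The second is that conditioning on a few examples barely moves the expected empirical loss. Both concern conditional distributions, about which a concentration inequality may say nothing. This leaves the following question.

> **Main Question**
>
> Does concentration of measure alone suffice for learning? If it does, which parameter of the class controls the error, and at what rate?

The answer involves the Littlestone dimension, the parameter that characterizes online learning.

> **Theorem 1 (Main Result).** Let $d\ge1$ and $\sigma\in(0,1]$.
>
> - **(Upper Bound)** For every class of Littlestone dimension at most $d$ and every $\sigma$-concentrated sample, the largest gap between empirical and population loss is $O(d\sigma\log(e/\sigma))$ in expectation. The same bound holds for the excess error of empirical risk minimization.
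> - **(Lower Bound)** There is a class of Littlestone dimension at most $d$ such that, for every $n\ge1/\sigma^2$, every learner has excess error $\Omega(\min\{1,d\sigma\})$ on some $\sigma$-concentrated sample of size $n$.
>
> Hence the optimal excess error, in the worst case over classes of Littlestone dimension $d$, is $\widetilde\Theta(\min\{1,d\sigma\})$.

When $\sigma$ is of order $1/\sqrt n$, the rate is $\widetilde\Theta(d/\sqrt n)$. The usual dependence on $n$ survives, while the dimension moves outside the square root.

The upper bound is proved with an auxiliary procedure that picks an almost maximally overfit hypothesis, using exponential weights over a cover built from a small subsample. We show that concentration forces the output of this procedure to be nearly independent of the sample. An output that is independent of the sample cannot overfit, and therefore no hypothesis overfits.

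#### 1.1.1 VC Dimension vs. Littlestone Dimension

One might expect that a better proof, a better learner, or stronger tail bounds would give a guarantee in terms of the VC dimension. The next theorem excludes all three.

> **Theorem 2 (VC Classes Need Not Be Learnable).** There is a countable class $\mathcal H$ of VC dimension at most $4$ with the following property. For every $n$ and every learner, there is an exchangeable sample $Z$ of $n$ examples, labeled by a member of $\mathcal H$, such that:
>
> 1. every Lipschitz $G$ satisfies $\mathbb E\,e^{\lambda(G(Z)-\mathbb EG(Z))}\le e^{2\lambda^2/n}$ for all $\lambda\in\mathbb R$;
> 2. the learner's expected population loss is at least $0.49$.

The first item gives $\sigma\le2/\sqrt n$. It also gives $\Pr[|G-\mathbb EG|\ge t]\le2e^{-nt^2/8}$, which is McDiarmid's inequality up to the constant in the exponent. The learner may be randomized and improper.

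#### 1.1.2 Samples with a Spectral Gap

A common source of concentration is the approximate Efron–Stein inequality
$$\operatorname{Var}G(Z)\le K\sum_{i=1}^n\mathbb E\operatorname{Var}\big(G(Z)\mid Z_{-i}\big)\qquad\text{for all bounded }G.\tag{1}$$
Here $Z_{-i}$ is the sample without its $i$-th example. Inequality (1) says that the Gibbs sampler of $\mu$ has spectral gap at least $1/(Kn)$. The rate of Theorem 1 remains optimal under this stronger assumption.

> **Theorem 3 (Spectral Gap).** Let $K\ge2$. For samples satisfying (1), the optimal excess error, in the worst case over classes of Littlestone dimension $d$, is $\widetilde\Theta(\min\{1,d\sqrt{K/n}\})$.

The lower bounds concern the worst class of a given dimension. We do not claim that finite Littlestone dimension is necessary for each individual class. We also leave open whether the logarithm in Theorem 1 is needed, and whether sub-Gaussian tails improve $d$ to $\sqrt d$.

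### Organization

Section 2 explains the ideas behind Theorem 1. Section 3 reviews earlier work and credits the techniques we use. Section 4 collects definitions and standard facts, and Section 5 contains the proofs.

## 2 Technical Overview

This section treats Theorem 1. The construction for Theorem 2 is described with its proof in Section 5.2.

### 2.1 Lower Bound

**One Coin.** Draw the bias of a coin from a Laplace distribution of scale $\sigma$, and toss the coin $n\ge1/\sigma^2$ times. The frequency of heads has standard deviation $O(\sigma)$. However, it deviates by $t$ with probability about $e^{-t/\sigma}$, which is much larger than a Gaussian tail.

**Many Coins.** Give each example $2^d$ binary features, and let a separate coin decide whether each feature agrees with the label. One feature has a true advantage of order $d\sigma$. Among the others, some acquire the same advantage by chance, so the learner cannot find the useful feature.

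The difficulty is that a Lipschitz statistic might add up the fluctuations of all $2^d$ biases. We show that it cannot. Given the biases, the examples are independent, so the statistic has variance $O(1/n)$. By Bessel's inequality, this small variance must be shared among its correlations with all the coins.

### 2.2 Upper Bound

**Averages Are Not Enough.** Draw $n$ independent points from a random line in the plane over a large finite field. Every fixed empirical average is concentrated. Yet one line contains the whole sample, although lines have tiny population mass and form a class of Littlestone dimension two. So the proof must use nonlinear statistics.

**Disjoint Sets.** Suppose the class consists of disjoint sets of tiny population mass, and most of the sample typically falls into one of them. Color the sets red and blue at random, and give each sample the color of its heavy set. Both colors have probability about $1/2$, and red samples are far from blue samples. The distance to the red samples is then a Lipschitz statistic with constant variance, contradicting concentration.

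**A Randomized Choice.** A general class has no canonical heavy set. We replace it by a distribution $p_z$ over functions that nearly maximize the deviation on the sample $z$. The coloring argument still works if most of $p_z$ lies below $p_{z'}$ *simultaneously for all* $z'$ near $z$. This is stronger than closeness of each pair $p_z,p_{z'}$, because a sample can have arbitrarily many neighbors.

**A Stable Cover.** We obtain this property by choosing candidates from a cover built on a small subsample, and scoring them on the full sample. A small subsample usually misses the changed examples. In addition, a typical candidate must survive the replacement of any one subsampled point. An arbitrary cover does not have this property. For Littlestone classes we build a weighted cover that does, from the mistake sequences of an online learner.

The resulting procedure is used only in the analysis, so it may depend on the population.

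> 1. Draw $m\approx1/\sigma$ points from the average of the empirical distribution and the population.
> 2. Build a stable weighted cover of the class on these points.
> 3. Sample from the cover by exponential weights, favoring functions that are close on the subsample to a hypothesis with large deviation.

The procedure loses $\widetilde O(d/m)=\widetilde O(d\sigma)$ relative to the largest deviation. This is the rate in Theorem 1.

## 3 Related Work

Concentration of Lipschitz functions is known for contracting and mixing processes (Marton, 1996; Kontorovich and Ramanan, 2008), for Gibbs measures under Dobrushin's condition (Külske, 2003), and for strongly Rayleigh measures (Pemantle and Peres, 2014). The largest variance of a Lipschitz function is the *spread constant* of Alon, Boppana and Spencer (1998). In adaptive data analysis, concentration has been studied as a substitute for independence by Bassily and Freund (2016), Kontorovich, Sadigurschi and Stemmer (2022), and Rapoport, Cohen and Stemmer (2025). There the goal is to answer a limited number of queries, whereas we control an entire class.

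Quantitative uniform convergence for dependent data usually relies on additional structure, such as mixing in time (Yu, 1994) or the Dobrushin-type conditions discussed above. Those results apply to VC classes and give better rates where their assumptions hold. Adams and Nobel (2010) proved that countable VC classes converge uniformly along every fixed stationary ergodic process. That theorem gives no rate that is uniform over processes, so it is consistent with Theorem 2.

The Littlestone dimension also governs martingale and adversarial laws of large numbers (Rakhlin, Sridharan and Tewari, 2015; Alon et al., 2021). These compare an empirical average with its successive conditional means, or with the stream from which it was sampled. Neither target need be close to the population, as the random line in Section 2.2 shows.

Our upper bound uses several ideas from stable and private learning.

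- Exponential weights (McSherry and Talwar, 2007) over a cover built from a small subsample were used by Dagan and Feldman (2020) for stable prediction. Chornomaz, Koren, Moran and Waknine (2025) used them to withstand changes to a fraction of the sample. We use the same template.
- Our score combines disagreement on the subsample with performance on the full sample. It follows Li, Wang and Ye (2025).
- Littlestone classes are privately learnable (Bun, Livni and Moran, 2020). Moran and Yan (2026) obtained nearly linear sample complexity through a structural exponential mechanism. Our weighted cover serves the same purpose. We give a self-contained construction and claim no new bound for private learning.
- Lemma 10 uses correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002). It is related to the passage from privacy to replicability for independent data (Bun et al., 2023).

Stemmer and Tsfadia (2026) showed that classes of constant VC dimension can be very expensive to learn privately. Theorem 2 is a separation of a similar kind, for learners with no privacy constraint. Its nested flats resemble the power complexes of Danzer (1984) and the free pseudospaces of model theory (Tent, 2014). Its concentration proof uses the exponential conjugation method of Davies (1987).

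## 4 Preliminaries

Let $\mathcal X$ be a measurable space and let $\mathcal Z=\mathcal X\times\{0,1\}$. To avoid measurability issues, all classes are nonempty countable sets of measurable functions. Logarithms are natural unless a base is shown.

For $z,z'\in\mathcal Z^n$, let
$$\operatorname{dist}(z,z')=\frac1n\,|\{i:z_i\ne z_i'\}|.$$
A measurable function $G:\mathcal Z^n\to\mathbb R$ is *Lipschitz* if $|G(z)-G(z')|\le\operatorname{dist}(z,z')$ for all $z,z'$.

**Definition (Concentrated sample).** A random sample $Z\sim\mu$ in $\mathcal Z^n$ is *$\sigma$-concentrated* if $\operatorname{Var}G(Z)\le\sigma^2$ for every Lipschitz $G$. Its *population* is $\mathcal D=\frac1n\sum_i\operatorname{Law}(Z_i)$.

Let $L_z(h)$ and $L_{\mathcal D}(h)$ denote the empirical and population zero-one losses of $h$.

**Definition (Gap and excess error).** For a class $\mathcal H$ and a possibly randomized learner $\mathcal A$, let
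$$\operatorname{gap}_\mu(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}|L_Z(h)-L_{\mathcal D}(h)|,\qquad \operatorname{excess}_\mu(\mathcal A)=\mathbb E\,L_{\mathcal D}(\mathcal A(Z))-\inf_{h\in\mathcal H}L_{\mathcal D}(h).$$

An empirical risk minimizer has excess error at most $2\operatorname{gap}_\mu(\mathcal H)$.

By a theorem of Littlestone (1988), the *Littlestone dimension* of $\mathcal H$ is the least $d$ such that some deterministic online learner makes at most $d$ mistakes on every sequence labeled by a member of $\mathcal H$. We use only this characterization and the bound $d\le\log_2|\mathcal H|$.

We need the following standard facts.

- **Sauer's lemma.** A class of VC dimension at most $d$ realizes at most $(m+1)^d$ patterns on $m$ points.
- **Relative deviations** (Anthony and Shawe-Taylor, 1993). Suppose a family of sets realizes at most $\Pi$ patterns on any $2m$ points. Let $R_m$ be the empirical distribution of $m$ independent draws from $R$, and let $a=\log(4\Pi/\delta)$. With probability at least $1-\delta$, every set $A$ in the family satisfies $R(A)-R_m(A)\le2\sqrt{R(A)a/m}$, and hence
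$$R(A)\le2R_m(A)+4a/m.\tag{2}$$
- **Efron–Stein inequality.** Independent examples satisfy (1) with $K=1$.
- **Poincaré inequality for Laplace variables** (see Bobkov and Ledoux, 1997). If $\xi\in\mathbb R^N$ has independent coordinates with density $\frac1{2b}e^{-|t|/b}$, then $\operatorname{Var}\phi(\xi)\le4b^2\,\mathbb E\|\nabla\phi(\xi)\|_2^2$ for every $\phi$ that is Lipschitz in the Euclidean sense.
- **Hoeffding's lemma.** If $X$ takes values in an interval of length $c$, then $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2c^2/8}$.

Finally, a Lipschitz $G$ has $\operatorname{Var}(G\mid Z_{-i})\le1/(4n^2)$. Therefore
$$\text{every sample satisfying (1) is }\sqrt{K/(4n)}\text{-concentrated.}\tag{3}$$

## 5 Proofs

### 5.1 Proof of Theorem 1

We prove the following precise form.

**Theorem 4 (Main result, quantitative version).** There is an absolute constant $C$ such that the following hold for all $d\ge1$ and $\sigma\in(0,1]$.

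1. If $\mathcal H$ has Littlestone dimension at most $d$ and $\mu$ is $\sigma$-concentrated, then
$$\operatorname{gap}_\mu(\mathcal H)\le C\,d\sigma\log(e/\sigma).$$
2. There is a class of $2^d$ hypotheses such that, for every $n\ge1/\sigma^2$ and every learner $\mathcal A$, some exchangeable $\sigma$-concentrated $\mu$ satisfies
$$\operatorname{excess}_\mu(\mathcal A)\ge\tfrac1{200}\min\{1,d\sigma\}.$$

#### 5.1.1 Upper bound

We may assume $\sigma\le1/1000$ and $d\sigma\le1$, since otherwise the claim is trivial for $C\ge1000$.

By monotone convergence, we may also assume that $\mathcal H$ is finite. Identify two examples if every hypothesis has the same loss on both. This makes $\mathcal Z$ finite. It preserves $\sigma$-concentration, because Lipschitz functions on the quotient pull back to Lipschitz functions.

Let $\mathcal F\subseteq\{0,1\}^{\mathcal Z}$ be either the class of loss functions $(x,y)\mapsto\mathbf 1[h(x)\ne y]$ or the class of their complements. In both cases $\mathcal F$ has an online learner with mistake bound $d$, since the value at $(x,y)$ determines $h(x)$ and conversely.

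Write $P$ for the population and $P_z$ for the empirical distribution of $z$, and write $Pf$ for the mean of $f$ under $P$. Define
$$\Delta(z)=\max_{h\in\mathcal F}\,(P_z-P)h.$$
We will prove
$$\mathbb E\Delta(Z)=O\big(d\sigma\log(e/\sigma)\big).\tag{4}$$
This suffices. The supremum in the definition of the gap is the larger of the two versions of $\Delta$. Both versions are Lipschitz, so the gap exceeds the larger of their means by at most $2\sigma$.

Fix the parameters
$$m=\Big\lfloor\frac1{1000\sigma}\Big\rfloor,\qquad\delta=\frac1{120m},\qquad\beta=\frac{\delta}{8(d+1)}.$$

**Cells and depth.** Fix a deterministic online learner for $\mathcal F$ with mistake bound $d$. Extend it arbitrarily to histories that are inconsistent with $\mathcal F$.

A *mistake sequence* is a sequence $(x_1,b_1),\dots,(x_i,b_i)\in\mathcal Z\times\{0,1\}$ on which the learner errs in every round. It defines the *cell*
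$$C=\{f\in\{0,1\}^{\mathcal Z}:f(x_j)=b_j\text{ for all }j\le i\}.$$
We always regard a cell together with its sequence. The *level* of $C$ is $i$, and its *defining points* are $x_1,\dots,x_i$. Its *center* $f_C$ is the learner's prediction rule after the sequence. For every $x\in\mathcal Z$, the set
$$C_x=\{f\in C:f(x)\ne f_C(x)\}$$
is a cell of level $i+1$. Taking prefixes shows that $C$ is contained in a cell of each smaller level.

Let $\mathcal G$ be the set of functions that lie in no cell of level $d+1$. The mistake bound gives $\mathcal F\subseteq\mathcal G$. The VC dimension of $\mathcal G$ is at most $d$, because any $d+1$ points can be labeled so as to form a mistake sequence.

For $f\in\mathcal G$, let $\operatorname{depth}(f)\in\{0,\dots,d\}$ be the largest level of a cell containing $f$. Fix one such cell $N(f)$, and give $f$ the weight
$$w(f)=\beta^{\operatorname{depth}(f)}.$$

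If $C$ has level $i$, then every member of $\mathcal G\cap C$ other than $f_C$ lies in some $C_x$, and so has depth greater than $i$. In particular, each $g\in\mathcal G$ is the center of $N(g)$, and all other members of $\mathcal G\cap N(g)$ are deeper than $g$.

**Lists.** A *subcube* is the set of all functions with prescribed values on some subset of $\mathcal Z$. For a subcube $V$, define its *list* $\Lambda(V)\subseteq\mathcal G\cap V$ by induction on depth:

> A function $f\in\mathcal G\cap V$ belongs to $\Lambda(V)$ unless $f\in N(g)$ for some $g\in\Lambda(V)$ of smaller depth.

Thus every $f\in\mathcal G\cap V$ lies in $N(g)$ for some $g\in\Lambda(V)$ with $\operatorname{depth}(g)\le\operatorname{depth}(f)$. We set $\Lambda(\emptyset)=\emptyset$.

**Lemma 5 (Lists are sparse).** Let $V$ be a subcube, let $C$ be a cell of level $i$, and let $i\le t\le d$. At most $(d+1)^{t-i}$ members of $\Lambda(V)\cap C$ have depth $t$.

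*Proof.* We use induction on $t-i$. If $t=i$, the only possible member is $f_C$. If $t>i$, it suffices to cover the members of depth $t$ by at most $d+1$ cells of level $i+1$. There are three cases.

1. *The center $f_C$ lies in a cell $C'$ of level $i+1$.* Every member of $C\setminus C'$ disagrees with $f_C$ at a defining point of $C'$. So $C$ is covered by $C'$ and at most $i+1$ cells $C_x$. This uses at most $i+2\le d+1$ cells.

2. *The center $f_C$ is not in $V$.* Then all members of $V$ disagree with $f_C$ at one common point $x$, and $V\cap C\subseteq C_x$.

3. *Neither case holds.* Then $f_C\in\mathcal G\cap V$ and $\operatorname{depth}(f_C)\le i$. Hence $f_C\in N(g)$ for some $g\in\Lambda(V)$ of depth at most $i$. A member of $\Lambda(V)\cap C$ of depth $t>i$ lies outside $N(g)$. It therefore disagrees with $f_C$ at a defining point of $N(g)$, so at most $i$ cells $C_x$ suffice. ∎

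Put $\gamma=\sum_{j\ge1}((d+1)\beta)^j\le\delta/7$. Applying Lemma 5 to the cell of level $0$, and to the cell $N(g)$, gives
$$w(\Lambda(V))\le1+\gamma\le2,\qquad w\big((\Lambda(V)\cap N(g))\setminus\{g\}\big)\le\gamma\,w(g)\quad\text{for all }g\in\mathcal G.\tag{5}$$

**Lemma 6 (Lists are stable).** Let $V$ be a subcube, let $x\in\mathcal Z$, and let $V^b=\{f\in V:f(x)=b\}$. Then
$$w\Big(\Lambda(V)\,\triangle\,\big(\Lambda(V^0)\cup\Lambda(V^1)\big)\Big)\le\delta\,w(\Lambda(V)).$$

*Proof.* Write $\Lambda=\Lambda(V)$, $\Lambda^b=\Lambda(V^b)$, and $E^b=(\Lambda\cap V^b)\triangle\Lambda^b$. The set $\Lambda\triangle\Lambda^b$ is the disjoint union of $E^b$ and $\Lambda\setminus V^b$.

Let $f\in E^b$. This function is eligible for both $\Lambda$ and $\Lambda^b$, and it belongs to exactly one of them. The list that omits $f$ contains some $g$ of smaller depth with $f\in N(g)$. The list that contains $f$ cannot contain $g$. Hence $f\in N(g)\setminus\{g\}$ for some $g\in\Lambda\triangle\Lambda^b$.

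Applying (5) to both lists and summing over $g$, we get
$$w(E^b)\le2\gamma\,\big(w(E^b)+w(\Lambda\setminus V^b)\big).$$
Since $2\gamma/(1-2\gamma)\le\delta$, this gives $w(E^b)\le\delta\,w(\Lambda\setminus V^b)$. Summing over $b\in\{0,1\}$ proves the lemma. ∎

**The selection procedure.** A sequence $T$ of points partitions $\{0,1\}^{\mathcal Z}$ into subcubes according to the values on $T$. Let $\Lambda_T$ be the union of the lists of these subcubes. Let $\operatorname{dis}_T(h,f)$ be the number of entries of $T$ on which $h$ and $f$ differ.

For $T\in\mathcal Z^m$, define a score and a probability distribution by
$$q_{z,T}(f)=\max_{h\in\mathcal F}\Big[\frac m4(P_z-P)h-\operatorname{dis}_T(h,f)\Big],\qquad p_{z,T}(f)\propto\mathbf 1[f\in\Lambda_T]\,w(f)\,e^{q_{z,T}(f)}.$$
Finally, let $R_z=(P_z+P)/2$ and
$$p_z=\mathbb E_{T\sim R_z^m}\;p_{z,T}.$$

**Lemma 7 (Accuracy).** There is $\alpha=O(d\sigma\log(e/\sigma))$ such that, for every $z$,
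$$\Pr_{f\sim p_z}\big[(P_z-P)f\ge\Delta(z)-\alpha\big]\ge0.9.$$

*Proof.* Fix $T$. The subcube containing a maximizer for $\Delta(z)$ has a nonempty list. Each member of that list has weight at least $\beta^d$ and score at least $m\Delta(z)/4$. On the other hand, Sauer's lemma and (5) give $w(\Lambda_T)\le2(m+1)^d$.

Let $a_1=\log\big(40(m+1)^d\beta^{-d}\big)$. It follows that, with probability at least $0.95$ over $f\sim p_{z,T}$,
$$q_{z,T}(f)\ge\frac m4\Delta(z)-a_1.$$

Next apply (2) to the sets $\{h\ne f\}$ with $h,f\in\mathcal G$. They realize at most $(2m+1)^{2d}$ patterns on $2m$ points. Let $a_2=\log\big(80(2m+1)^{2d}\big)$. With probability at least $0.95$ over $T$, all $h,f\in\mathcal G$ satisfy
$$(P_z-P)(h-f)\le2R_z(h\ne f)\le\frac{4\operatorname{dis}_T(h,f)+8a_2}{m}.$$
On this event, $q_{z,T}(f)\le\frac m4(P_z-P)f+2a_2$ for every $f\in\mathcal G$.

Combining the two events proves the claim with $\alpha=(4a_1+8a_2)/m$. This has the stated order because $1/(2000\sigma)\le m\le1/\sigma$ and $d\le1/\sigma$. ∎

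**Lemma 8 (Replacing one subsampled point).** If $T,T'\in\mathcal Z^m$ differ in at most one entry, then for every $z$,
$$\sum_f\big(p_{z,T}(f)-8p_{z,T'}(f)\big)_+\le6\delta.$$

*Proof.* Let $T^-$ be obtained by deleting that entry. Define $q^-$ as $q_{z,T}$, but with $\operatorname{dis}_{T^-}$ in place of $\operatorname{dis}_T$. Both $q_{z,T}$ and $q_{z,T'}$ lie between $q^--1$ and $q^-$.

Put $\tilde w(f)=w(f)e^{q^-(f)}$ and $W=\tilde w(\Lambda_{T^-})$. The function $q^-$ is constant on each subcube defined by $T^-$. Applying Lemma 6 in each of these subcubes gives
$$\tilde w(\Lambda_T\triangle\Lambda_{T^-})\le\delta W,\qquad\tilde w(\Lambda_{T'}\triangle\Lambda_{T^-})\le\delta W.$$
So the normalizing constants of $p_{z,T}$ and $p_{z,T'}$ both lie in $[e^{-1}(1-\delta)W,\,(1+\delta)W]$.

For $f\in\Lambda_{T'}$, this yields
$$p_{z,T}(f)\le e^2\,\frac{1+\delta}{1-\delta}\,p_{z,T'}(f)\le8p_{z,T'}(f).$$
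The remaining functions contribute at most $p_{z,T}(\Lambda_T\setminus\Lambda_{T'})\le2e\delta/(1-\delta)\le6\delta$. ∎

The next lemma passes from pairs of samples to a whole ball of samples.

**Lemma 9 (A common lower bound on a ball).** Let $r=1/(100m)$. For every $z$ there is a function $u_z:\mathcal G\to[0,1]$ with $\sum_fu_z(f)\ge0.9$ such that
$$u_z(f)\le p_{z'}(f)\qquad\text{for all }f\in\mathcal G\text{ and all }z'\text{ with }\operatorname{dist}(z,z')\le r.$$

*Proof.* Let $T\sim R_z^m$. Let $T^{(i)}$ be $T$ with its $i$-th entry replaced by a fresh draw from $R_z$. Define
$$e_z(f)=\sum_{i=1}^m\mathbb E\big(p_{z,T}(f)-8p_{z,T^{(i)}}(f)\big)_+.$$
This function depends only on $z$. By Lemma 8, $\sum_fe_z(f)\le6\delta m=0.05$.

Fix $z'$ and put $\rho=\operatorname{dist}(z,z')$. Generate each entry of $T$ by tossing a fair coin, and then either drawing from $P$ or taking $z_I$ for a uniform index $I$. Generate $T'\sim R_{z'}^m$ from the same random choices, with $z'$ in place of $z$.

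Let $B_i$ be the event that entry $i$ uses an index at which $z$ and $z'$ differ, and let $B=\bigcup_iB_i$. The event $B_i$ has probability $\rho/2$ and is independent of $T^{(i)}\sim R_z^m$. Therefore
$$\mathbb E\big[p_{z,T}(f)\mathbf 1_B\big]\le\sum_{i=1}^m8\,\mathbb E\big[p_{z,T^{(i)}}(f)\mathbf 1_{B_i}\big]+e_z(f)=4m\rho\,p_z(f)+e_z(f).$$

Outside $B$ we have $T'=T$. Also $|q_{z,T}-q_{z',T}|\le m\rho/4$, so $p_{z',T}\ge e^{-m\rho/2}p_{z,T}$. Using $1-e^{-x}\le x$, we obtain
$$p_{z'}(f)\ge e^{-m\rho/2}\,\mathbb E\big[p_{z,T}(f)\mathbf 1_{B^c}\big]\ge\mathbb E\big[p_{z,T}(f)\mathbf 1_{B^c}\big]-\frac{m\rho}2p_z(f)\ge(1-5m\rho)\,p_z(f)-e_z(f).$$
Hence $u_z=(0.95\,p_z-e_z)_+$ has the required properties. ∎

So far we have not used concentration. It enters now.

**Lemma 10 (The output is nearly independent of the sample).** If $Z$ and $Z'$ are independent draws from $\mu$, then $\mathbb E\,\mathrm{TV}(p_Z,p_{Z'})\le0.15$.

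*Proof.* Let $(\xi_f)_{f\in\mathcal G}$ be independent exponential variables of mean one. Define two random sets of samples:
$$A=\{z:\xi_f\le u_z(f)\text{ for some }f\},\qquad B=\{z:\xi_f>p_z(f)\text{ for all }f\}.$$
By Lemma 9, every member of $A$ is at distance more than $r$ from every member of $B$.

Fix $\xi$. If $A$ is nonempty, then $G=\operatorname{dist}(\cdot,A)$ is Lipschitz, and
$$\sigma^2\ge\operatorname{Var}G(Z)=\tfrac12\,\mathbb E\big(G(Z)-G(Z')\big)^2\ge r^2\mu(A)\mu(B).$$
Since $r\ge10\sigma$, we have $\mu(A)\mu(B)\le0.01$ for every $\xi$.

Now fix $z,z'$ instead, and let $D(z,z')=\sum_f(u_z(f)-p_{z'}(f))_+$. This number lies in $[0,1]$ because $u_z\le p_z$. The event $z'\in B$ has probability $e^{-1}$. Conditioned on it, the variables $\xi_f-p_{z'}(f)$ are again independent exponentials of mean one. Thus
$$\Pr_\xi[z\in A,\ z'\in B]=e^{-1}\big(1-e^{-D(z,z')}\big)\ge\tfrac15D(z,z').$$
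Averaging over independent $z,z'\sim\mu$ gives $\mathbb ED(Z,Z')\le0.05$. Finally,
$$\mathrm{TV}(p_z,p_{z'})=\sum_f\big(p_z(f)-p_{z'}(f)\big)_+\le\sum_f\big(p_z(f)-u_z(f)\big)+D(z,z')\le0.1+D(z,z').\qquad∎$$

*Proof of Theorem 4, part 1.* For each fixed $f$, the map $z\mapsto P_zf$ is Lipschitz and has mean $Pf$. If $f'\sim p_{Z'}$, then $f'$ is independent of $Z$. So Chebyshev's inequality gives
$$\Pr[(P_Z-P)f'>3\sigma]\le1/9.$$
By Lemma 10, the corresponding probability for $f\sim p_Z$ is at most $1/9+0.15$. Lemma 7 then gives
$$\Pr[\Delta(Z)>\alpha+3\sigma]\le0.1+\tfrac19+0.15<\tfrac12.$$
Since $\Delta$ is Lipschitz, we also have $\Pr[\Delta(Z)<\mathbb E\Delta(Z)-2\sigma]\le1/4$. Some sample avoids both events, and so $\mathbb E\Delta(Z)\le\alpha+5\sigma$. This proves (4). ∎

#### 5.1.2 Lower bound

In this subsection the labels are $\pm1$. Let $N=2^d$ and $\mathcal X=\{\pm1\}^N$. Let $\mathcal H$ consist of the coordinate functions $h_j(x)=x_j$. Its Littlestone dimension is at most $\log_2N=d$.

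Fix $b\in(0,1/2]$ and put $a=\min\{\frac14,\frac b2\log N\}$. Let $\operatorname{clip}$ denote the projection of $\mathbb R$ onto $[-\frac12,\frac12]$. For $J\in\{0,1,\dots,N\}$, define $\mu_J$ as follows.

1. Draw independent Laplace variables $\xi_1,\dots,\xi_N$ of scale $b$, and set $\theta_j=\operatorname{clip}(\xi_j+a\mathbf 1[j=J])$.
2. Given $\theta$, draw independent signs $Y_i$ and $B_{ij}$ with means $0$ and $\theta_j$, respectively.
3. The $i$-th example is $(X_i,Y_i)$, where $X_{ij}=Y_iB_{ij}$.

The examples are i.i.d. given $\theta$, so $\mu_J$ is exchangeable.

**Lemma 11 (Concentration).** Every $\mu_J$ satisfies (1) with $K=1+16b^2n/3$.

*Proof.* Fix $G$, and let $\phi(\theta)=\mathbb E[G\mid\theta]$. Differentiating the likelihood gives
$$\partial_j\phi(\theta)=\mathbb E[G\,W_j\mid\theta],\qquad W_j=\sum_{i=1}^n\frac{B_{ij}}{1+\theta_jB_{ij}}.$$
Given $\theta$, the variables $W_j$ are independent. They have mean zero and variance $n/(1-\theta_j^2)\le4n/3$. By Bessel's inequality,
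$$\|\nabla\phi(\theta)\|_2^2\le\frac{4n}3\operatorname{Var}(G\mid\theta).$$

Clipping does not increase partial derivatives. So the Poincaré inequality for $\xi$ gives $\operatorname{Var}\phi(\theta)\le\frac{16b^2n}3\,\mathbb E\operatorname{Var}(G\mid\theta)$. By the law of total variance and the Efron–Stein inequality conditional on $\theta$,
$$\operatorname{Var}G\le K\,\mathbb E\operatorname{Var}(G\mid\theta)\le K\sum_i\mathbb E\operatorname{Var}(G\mid Z_{-i},\theta)\le K\sum_i\mathbb E\operatorname{Var}(G\mid Z_{-i}).\qquad∎$$

**Lemma 12 (Hardness).** For every learner $\mathcal A$ there is $J\in[N]$ such that $\operatorname{excess}_{\mu_J}(\mathcal A)\ge\frac1{200}\min\{1,2bd\}$.

*Proof.* Let $\varepsilon=\mathbb E\operatorname{clip}(\xi_1+a)$. The function $\operatorname{clip}$ is nondecreasing and $\mathbb E\operatorname{clip}(\xi_1)=0$. Hence
$$\varepsilon\ge a\Pr[|\xi_1|\le1/4]\ge a(1-e^{-1/2}).$$

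Under the population of $\mu_J$ with $J\ge1$, the instance $X$ is uniform and $\mathbb E[Y\mid X]=\varepsilon X_J$. For a classifier $f$, let $\hat f(j)=\mathbb E[f(X)X_j]$. The loss of $f$ is $(1-\varepsilon\hat f(J))/2$, so its excess loss is $\varepsilon(1-\hat f(J))/2$. By Bessel's inequality, $\sum_j\hat f(j)^2\le1$.

Shifting a Laplace density by $a$ multiplies it by at most $e^{a/b}\le\sqrt N$. Therefore $\mu_J\le\sqrt N\,\mu_0$ pointwise. For $f=\mathcal A(Z)$, it follows that
$$\frac1N\sum_{J=1}^N\mathbb E_{\mu_J}\hat f(J)^2\le\frac1{\sqrt N}\,\mathbb E_{\mu_0}\sum_{J=1}^N\hat f(J)^2\le\frac1{\sqrt N}.$$
So some $J$ has $\mathbb E_{\mu_J}\hat f(J)\le N^{-1/4}\le2^{-1/4}$. Since $a\ge\frac{\log2}4\min\{1,2bd\}$, the excess error for this $J$ is at least
$$\frac{1-2^{-1/4}}2\cdot(1-e^{-1/2})\cdot\frac{\log2}4\cdot\min\{1,2bd\}\ge\frac1{200}\min\{1,2bd\}.\qquad∎$$

*Proof of Theorem 4, part 2.* Take $b=\sigma/2$. By Lemma 11 and (3), every Lipschitz function has variance at most $\frac1{4n}+\frac{4b^2}3\le\sigma^2$. Now apply Lemma 12. ∎

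### 5.2 Proofs of Theorems 2 and 3

The proof of Theorem 2 has three steps. We first build a set system in which triple intersections reduce to pairwise ones, a property that will bound the VC dimension. We then show that a random nested chain of $n$ of these sets is concentrated. Finally, we attach labels so that one chain reveals nothing about the labels of a typical second chain.

**The set system.** Fix $n$, and choose an integer $M\ge100$ with
$$2nM^{-1/3}\le e^{-2n}/(2n).\tag{6}$$
We define finite sets $Y_1,\dots,Y_n$, and for each $k$ a family $\mathcal U_k$ of nonempty subsets of $Y_k$, called *flats*. Let $Y_1=[M]$, and let $\mathcal U_1$ consist of its singletons.

Given $(Y_k,\mathcal U_k)$, put $\ell=3\max_{U\in\mathcal U_k}|U|$. Choose a prime $p\ge\max\{|Y_k|,\,100(|\mathcal U_k|+1)^2\}$. Assign distinct elements $t_y\in\mathbb F_p$ to the points $y\in Y_k$, and set
$$v_y=(1,t_y,\dots,t_y^{\ell-1}),\qquad\langle U\rangle=\operatorname{span}\{v_y:y\in U\}.$$
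Any $\ell$ or fewer of the vectors $v_y$ are linearly independent. Define
$$Y_{k+1}=\mathbb F_p^{\ell},\qquad\mathcal U_{k+1}=\big\{x+\langle U\rangle:\ x\in Y_{k+1},\ U\in\mathcal U_k\cup\{\emptyset\}\big\}.$$
For every $k$ we have $|Y_k|\ge M$, and each flat of $\mathcal U_k$ has at most $|Y_k|^{1/3}$ points.

Call an ordered pair $(y,y')\in Y_n^2$ *far* if every flat containing $y$ is disjoint from every flat containing $y'$. In particular, no flat contains both endpoints of a far pair.

**Lemma 13 (Geometry of flats).**

1. Among any three flats of $\mathcal U_k$, not necessarily distinct, one contains the intersection of the other two.
2. Two independent uniform points of $Y_n$ form a far pair with probability at least $0.99$.

*Proof.* The first claim is clear for $k=1$. If it holds for $\mathcal U_k$, then it also holds for $\mathcal U_k\cup\{\emptyset\}$. Consider three flats $x_i+\langle U_i\rangle$ of $\mathcal U_{k+1}$. If two of them are disjoint, there is nothing to prove, so assume that they intersect pairwise.

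The vectors $v_y$ with $y\in U_1\cup U_2\cup U_3$ are independent. Extend them to a basis. In these coordinates, each of the three flats fixes some coordinates and leaves the others free. Pairwise consistent constraints of this form are jointly consistent, so the flats have a common point $x$. Reorder them so that $U_1\cap U_2\subseteq U_3$. Then
$$(x+\langle U_1\rangle)\cap(x+\langle U_2\rangle)=x+\langle U_1\cap U_2\rangle\subseteq x+\langle U_3\rangle.$$

For the second claim, if $n=1$ then all pairs of distinct points are far. Otherwise, let $p$ and $\ell$ be the parameters of the last step. If $(y,y')$ is not far, then $y'-y\in\langle U\rangle+\langle U'\rangle$ for some $U,U'\in\mathcal U_{n-1}\cup\{\emptyset\}$. Each such subspace has dimension at most $2\ell/3$, so its density is at most $1/p$. A union bound and the choice of $p$ finish the proof. ∎

**The random chain.** Let $\omega=(y_1,\dots,y_n)$ be uniform in $\Omega_n$, where $\Omega_k=Y_1\times\dots\times Y_k$. For $j\le k$, define flats $F_j^k\in\mathcal U_k$ by
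$$F_j^j=\{y_j\},\qquad F_j^{k+1}=y_{k+1}+\langle F_j^k\rangle.$$
Note that $y_k\in F_j^k$. Write $F_j=F_j^n$. All of $F_1,\dots,F_n$ contain $y_n$.

We define $n$ *moves* on $\Omega_n$. Move $1$ resamples $y_1$ uniformly. For $j\ge2$, move $j$ adds a uniformly random multiple of $v_{y_{j-1}}$ to $y_j$. Each move resamples $\omega$ uniformly within its block of a partition of $\Omega_n$. Let $E_j$ be the operator that averages a function over the blocks of move $j$.

Move $j$ does not change $F_i$ for any $i\ne j$. If $i>j$, then $F_i$ does not depend on $y_j$. If $i<j$, then $y_{j-1}\in F_i^{j-1}$, so the move preserves $F_i^j=y_j+\langle F_i^{j-1}\rangle$. It therefore preserves $F_i^{j+1},\dots,F_i^n$ as well.

**Lemma 14 (The chain is concentrated).** Let $G:\Omega_n\to[-n,n]$ have mean zero, and suppose that each move changes $G$ by at most $1$. Then $\mathbb Ee^{\lambda G}\le e^{\lambda^2n}$ for all $\lambda\in\mathbb R$.

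*Proof.* We first show that one pass through the moves almost forgets the starting point. Let $S_k=E_1\cdots E_k$, acting on complex $L_2(\Omega_k)$ with the uniform measure. Let $\eta_k=\|S_k-\mathbb E\|$ be its distance from the expectation in operator norm.

*Claim.* $\eta_n\le2nM^{-1/3}$.

Clearly $\eta_1=0$. Expand a function on $\Omega_{k+1}$ in the characters of $Y_{k+1}=\mathbb F_p^\ell$:
$$\phi=\sum_{c\in\mathbb F_p^\ell}\phi_c(y_1,\dots,y_k)\,\chi_c(y_{k+1}).$$
The operator $E_{k+1}$ multiplies $\phi_c$ by the indicator $I_c$ of the event $c\cdot v_{y_k}=0$. The earlier moves do not affect $y_{k+1}$. Hence
$$(S_{k+1}-\mathbb E)\phi=(S_k-\mathbb E)\phi_0+\sum_{c\ne0}S_k(I_c\phi_c)\,\chi_c.$$

A nonzero polynomial of degree less than $\ell$ has fewer than $\ell$ roots. So for $c\ne0$ we have $\mathbb EI_c\le\ell/|Y_k|\le3M^{-2/3}$. By Cauchy–Schwarz,
$$\|S_k(I_c\phi_c)\|\le\eta_k\|\phi_c\|+|\mathbb E[I_c\phi_c]|\le(\eta_k+2M^{-1/3})\|\phi_c\|.$$
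Orthogonality of the characters gives $\eta_{k+1}\le\eta_k+2M^{-1/3}$. This proves the claim.

For $|\lambda|\ge1$ the lemma follows from $|G|\le n$, so assume $|\lambda|\le1$. Consider the operator $\phi\mapsto e^{-\lambda G}E_j(e^{\lambda G}\phi)$. It acts separately on the blocks of move $j$, and on each block it has rank one. Its norm on a block is
$$\big(E_je^{-2\lambda G}\cdot E_je^{2\lambda G}\big)^{1/2}\le e^{\lambda^2/2},$$
by Hoeffding's lemma. Composing these $n$ operators gives
$$\mathbb E\big[e^{-\lambda G}\,S_ne^{\lambda G}\big]\le e^{\lambda^2n/2}.$$

The operator $S_n-\mathbb E$ annihilates constants, and its range is orthogonal to them. So the left side equals
$$\mathbb Ee^{-\lambda G}\cdot\mathbb Ee^{\lambda G}+\mathbb E\big[(e^{-\lambda G}-1)\,(S_n-\mathbb E)(e^{\lambda G}-1)\big].$$
We have $|e^{\pm\lambda G}-1|\le|\lambda|ne^n$. By the claim and (6), the second term has absolute value at most $\lambda^2n/2$. Since $\mathbb Ee^{-\lambda G}\ge1$, we conclude that
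$$\mathbb Ee^{\lambda G}\le e^{\lambda^2n/2}+\lambda^2n/2\le e^{\lambda^2n}.\qquad∎$$

**The class.** Let $\mathcal E$ be the set of far pairs. For $U\in\mathcal U_n$, let $\mathcal E(U)$ be the set of far pairs with an endpoint in $U$. Let $\mathcal E_2(U)\subseteq\mathcal E(U)$ consist of those whose second endpoint is in $U$.

The domain $\mathcal X_n$ consists of all triples $(U,a,\tau)$ with $U\in\mathcal U_n$, $a\in\mathbb F_2^{\mathcal E\setminus\mathcal E(U)}$, and $\tau\in\mathbb F_2$. The class $\mathcal H_n$ has one hypothesis for each $g\in\mathbb F_2^{\mathcal E}$, defined by
$$h_g(U,a,\tau)=1\iff a=g|_{\mathcal E\setminus\mathcal E(U)}\ \text{ and }\ \tau=\sum_{e\in\mathcal E_2(U)}g_e.$$

**Lemma 15 (VC dimension).** The class $\mathcal H_n$ has VC dimension at most $4$.

*Proof.* Suppose that five points $(U_i,a_i,\tau_i)$ are shattered, and let $h_g$ label all of them $1$. For each $k\in[5]$, choose a hypothesis that labels only the $k$-th point $0$. Let $\Gamma_k\ne\emptyset$ be the set of coordinates where its index differs from $g$. This hypothesis labels point $i$ by $1$ exactly when
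$$\Gamma_k\subseteq\mathcal E(U_i)\quad\text{and}\quad|\Gamma_k\cap\mathcal E_2(U_i)|\text{ is even}.\tag{7}$$
In particular, if $i\ne k$, then $U_i$ contains exactly one endpoint of each pair in $\Gamma_k$.

Form a graph on $[5]$ by joining $i$ and $j$ when $U_i\cap U_j\ne\emptyset$. Let $i,j\ne k$ be distinct and let $e\in\Gamma_k$. Since $e$ is far, $i$ and $j$ are adjacent if and only if $U_i$ and $U_j$ contain the same endpoint of $e$.

The graph has no triangle. Otherwise, by Lemma 13, we could name its vertices $i,j,k$ so that $\emptyset\ne U_i\cap U_j\subseteq U_k$. For each $e\in\Gamma_k$, the flats $U_i$ and $U_j$ contain the same endpoint of $e$. So $U_k$ contains that endpoint and not the other. Condition (7) for $i$ then implies condition (7) for $k$, which contradicts the choice of $\Gamma_k$.

Now delete any vertex $k$, and fix $e\in\Gamma_k$. The two endpoints of $e$ split the remaining four vertices into two cliques with no edges between them. There is no triangle, so both cliques have size two. Thus each of the five four-vertex subsets spans exactly two edges. Every edge lies in three of these subsets, so the graph has $10/3$ edges. This is impossible. ∎

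*Proof of Theorem 2.* Let $\mathcal X$ be the disjoint union of the sets $\mathcal X_n$. Let $\mathcal H$ be the union of the classes $\mathcal H_n$, with each hypothesis extended by zero. A shattered set must receive the all-ones labeling, so it lies within one $\mathcal X_n$. By Lemma 15, $\mathcal H$ has VC dimension at most $4$.

Fix $n$. For $g\in\mathbb F_2^{\mathcal E}$, define $\mu_g$ as follows. Draw $\omega\in\Omega_n$ and bits $\tau_1,\dots,\tau_n$, all uniformly and independently. Form the instances
$$\big(F_j,\ g|_{\mathcal E\setminus\mathcal E(F_j)},\ \tau_j\big),\qquad j=1,\dots,n.$$
Label them by $h_g$, and reorder them by an independent uniform permutation $\pi$. The resulting sample is exchangeable.

*Concentration.* Let $G$ be Lipschitz and put $H=nG$, so that replacing one example changes $H$ by at most $1$. Write
$$H-\mathbb EH=(H-\mathbb E_\omega H)+(\mathbb E_\omega H-\mathbb E_{\omega,\tau}H)+(\mathbb E_{\omega,\tau}H-\mathbb EH).$$
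We bound the moment generating function by integrating over $\omega$, then $\tau$, then $\pi$.

- Each move changes at most one example, and the first term is bounded by $n$ in absolute value. By Lemma 14, it contributes at most $e^{\lambda^2n}$.
- Each bit $\tau_j$ affects one example. By Hoeffding's lemma along the Doob martingale, the second term contributes at most $e^{\lambda^2n/8}$.
- A transposition changes two examples. So when $\pi$ is revealed one position at a time, each martingale increment has conditional range at most $2$. The third term contributes at most $e^{\lambda^2n/2}$.

Hence $\mathbb Ee^{\lambda(H-\mathbb EH)}\le e^{2\lambda^2n}$. Replacing $\lambda$ by $\lambda/n$ proves the first item of the theorem.

*Hardness.* Choose $g$ uniformly at random. A test example from the population of $\mu_g$ is generated from an independent $\omega'=(y_1',\dots,y_n')$, a uniform index $j$, and a fresh bit. Its flat $U'=F_j(\omega')$ contains $y_n'$. By Lemma 13, the pair $e=(y_n,y_n')$ is far with probability at least $0.99$.

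Suppose that $e$ is far. Condition on all the randomness except $g_e$, including the learner's random choices, and consider the effect of flipping $g_e$.

Every training flat $U$ contains $y_n$, and therefore does not contain $y_n'$. So $e\in\mathcal E(U)\setminus\mathcal E_2(U)$, and neither the training instances nor their labels change. For the test flat we have $e\in\mathcal E_2(U')$. The test instance does not change, but its label flips.

The learner therefore errs with conditional probability $1/2$. Its expected loss, averaged over $g$, is at least $0.495$. In particular, some fixed $g$ satisfies the second item of the theorem. ∎

*Proof of Theorem 3.* Put $\sigma=\min\{1,\sqrt{K/(4n)}\}$. Every sample is $1$-concentrated, so by (3) a sample satisfying (1) is $\sigma$-concentrated. Part 1 of Theorem 4 gives the upper bound.

For the lower bound, take $b=\sigma/2$ in Section 5.1.2. By Lemma 11, each $\mu_J$ satisfies (1) with constant $1+16b^2n/3\le1+K/3\le K$. Lemma 12 gives excess error at least $\frac1{200}\min\{1,d\sigma\}$. ∎
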